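\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\first}{\operatorname{first}}

\title{\Large\bf On the size of domains that admit anonymous, unanimous and strategy-proof rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper bounds the number of strict preferences over $m\ge3$ alternatives on which an anonymous and unanimous rule with at least two agents can be strategy-proof. For tops-only rules the maximum is exactly $(3m-4)(m-2)!$, and we find all rules that attain it. The efficient ones are extreme rules on two particular trees. Without tops-onlyness the maximum is still of order $(m-1)!$, so the Gibbard--Satterthwaite impossibility for anonymous rules holds on every domain that contains more than a fraction $1200/m$ of all preferences. These results need no richness assumption. Finally, for $m\ge4$ and an odd number of agents, the largest minimally rich domains on which such a rule can also respect majorities are exactly the full single-peaked domains on a star.
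\end{abstract}

\newpage

\section{Introduction}

With three or more alternatives and unrestricted preferences, every unanimous and strategy-proof rule is dictatorial (\citealp{gibbard}; \citealp{satterthwaite}). The standard way out is to assume that preferences are single-peaked on a line (\citealp{black}; \citealp{moulin}) or on a tree (\citealp{demange}). One then obtains rules that are also anonymous and that depend only on the agents' peaks. A simple example is the \emph{extreme rule} of a leaf, which picks the point nearest to that leaf in the subtree spanned by the peaks. \cite{bp} show that a minimally rich domain is single-peaked on a given tree exactly when all extreme rules of the tree are strategy-proof on it. Their result identifies the restriction on preferences that these particular rules require. It leaves open whether some other anonymous rule, perhaps unrelated to any tree, requires much less. Our objective is to answer this question by comparing all rules on all domains, with each domain measured by the number of preferences that it contains.

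Let there be $m\ge3$ alternatives and $n\ge2$ agents, and call a rule \emph{admissible} if it is anonymous, unanimous and strategy-proof. Our first result is that a domain with a tops-only admissible rule contains at most $(3m-4)(m-2)!$ of the $m!$ strict preferences. The bound is attained for every $m$ and $n$, and we describe all cases of equality. If the rule is efficient, equality forces it to be an extreme rule, either on a star or on a star with one edge subdivided. Thus the tree, the leaf and the rule are all derived from the size of the domain.

Our second result drops tops-onlyness. Larger domains then become possible, but only by a constant factor: no domain with more than $1200\,(m-1)!$ preferences has an admissible rule, whatever the number of agents. In particular, for each $\varepsilon>0$ and all large $m$, impossibility holds on \emph{every} domain that contains a fraction $\varepsilon$ of all preferences. Our third result concerns an odd number of agents and admissible rules that select any alternative ranked first by a majority. Here the maximum size is $2(m-1)!$. For $m\ge4$, a minimally rich domain attains it if and only if it consists of all preferences that are single-peaked on some star.

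The closest earlier work derives variants of single-peakedness from the existence of a tops-only admissible rule. \cite{css} obtain semi-single-peakedness on a tree for path-connected domains and an even number of agents. \cite{cz} remove the parity condition under a stronger richness assumption. \cite{cm} obtain semilattice single-peakedness under another richness condition, and \cite{bm} describe the rules on such domains. \cite{bmn} describe the preferences that are compatible with any given tops-only, anonymous and unanimous rule. The domains that attain our first bound are instances of those in \cite{css} and \cite{cm}. What is new is that no domain, rich or not, is larger, and that no others are as large. We know of no earlier bound of this order, with or without tops-onlyness.

A second line of work looks for large domains. For transitive majority voting this is a long-standing problem; see \cite{aj} and, for recent bounds, \cite{kmrz}. \cite{outer} compare the single-peaked domains of different trees by size and diversity. For strategy-proof rules, \cite{acs} and \cite{bs} ask how little must be excluded in order to avoid dictatorship. Very little suffices. \cite{acs} show that it is enough for one top-ranked alternative to be followed always by the same second alternative, which excludes less than a fraction $1/m$ of all preferences. We show that anonymity reverses these proportions: only a fraction of order $1/m$ can be kept.

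Section~\ref{Model} sets out the model. Section~\ref{Rules} describes the rules that give our lower bounds. Section~\ref{MR} states and proves the three theorems.

\section{Model}\label{Model}

There is a finite set $X$ of $m\ge3$ alternatives and a set $N=\{1,\dots,n\}$ of $n\ge2$ agents. A \emph{preference} is a strict ordering $P$ of $X$. Its top is $\tau(P)$, and its best element in a non-empty set $S\subseteq X$ is $\max_P S$. A \emph{domain} is a non-empty set $\D$ of preferences, common to all agents. We write $\D^t=\{P\in\D:\tau(P)=t\}$. The domain is \emph{minimally rich} if $\D^t\ne\emptyset$ for all $t\in X$. A \emph{social choice function} (scf), or \emph{rule}, is a map $f:\D^n\to X$.

\begin{defn}
A scf $f$ is \emph{strategy-proof} if there are no $i\in N$, $(P_i,P_{-i})\in\D^n$ and $P_i'\in\D$ with $f(P_i',P_{-i})\;P_i\;f(P_i,P_{-i})$. It is \emph{unanimous} if it selects $x$ whenever all agents have top $x$. It is \emph{anonymous} if permuting the agents' reports never changes the outcome. It is \emph{admissible} if it has all three properties.
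\end{defn}

Some of our results use further properties.

\begin{defn}
A scf is \emph{tops-only} if its outcome depends only on $(\tau(P_1),\dots,\tau(P_n))$. It is \emph{efficient} if no alternative is ever preferred to its outcome by all agents. It is \emph{majoritarian} if it selects $x$ whenever more than $n/2$ agents have top $x$.
\end{defn}

We use two standard consequences of strategy-proofness.
\begin{itemize}
\item[(S1)] If all members of a group report $P$, the outcome is the $P$-best of the outcomes that the group can obtain, given the other reports.
\item[(S2)] If the outcome is $x$, and an agent switches from $P$ to a preference that ranks above $x$ only alternatives that $P$ ranks above $x$, then the outcome remains $x$.
\end{itemize}
For (S1), start from any reports of the group and switch its members to $P$ one at a time. No switch makes the outcome worse under $P$. For (S2), a different outcome would be preferred to $x$ under the new preference, hence under $P$, and the switch would be a manipulation.

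A \emph{word} is a sequence of distinct alternatives, called its \emph{letters}. We use the same symbol for a word and its set of letters, and we write a preference as a word from best to worst. The \emph{rotations} of a word $w$ are the words $vu$ with $w=uv$. A \emph{cyclic order} of a set is a class of its orderings under rotation. A set of size $r$ has $(r-1)!$ cyclic orders. Random orderings and random cyclic orders are always uniform, and they induce uniform ones on subsets.

\section{Extreme Rules and Layered Rules}\label{Rules}

Let $G$ be a tree on $X$ and let $z$ be a leaf. The \emph{extreme rule} of $z$ selects the node closest to $z$ in the smallest subtree that contains all reported tops. A preference is \emph{single-peaked} on $G$ if it declines along every path that starts at its top. Following \cite{css}, it is \emph{semi-single-peaked} with respect to $z$ if it declines along the path from its top to $z$, and ranks each node off this path below the nearest node of the path.

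Two trees will matter. In a \emph{star}, a centre $c$ is adjacent to all other nodes, and $z$ is any leaf. A \emph{broom} consists of a path $(z,c,a)$ with all remaining nodes attached to $a$. Their extreme rules belong to the following family of supremum rules in the sense of \cite{cm}.

\begin{defn}
A \emph{layering} divides $X$ into four layers $\{z\},\{c\},A,A'$, in this order, where $A\neq\emptyset$ and either $|A|=1$ or $|A'|\le1$. The layer $A'$ may be empty. Order $X$ partially by declaring $x$ higher than $y$ if $x$ lies in an earlier layer. Every non-empty set then has a least upper bound, its \emph{join}. The \emph{layered rule} selects the join of the reported tops. The \emph{layered domain} consists of
\begin{enumerate}
\item[(i)] all preferences with top $z$ or $c$;
\item[(ii)] all preferences with a top $t\in A$ that rank $c$ above $z$ and above all of $A\setminus\{t\}$;
\item[(iii)] all preferences with a top $t\in A'$ that rank $c$ above $z$, and rank each member of $A$ above $c$ and above all of $A'\setminus\{t\}$.
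\end{enumerate}
\end{defn}

If $A'=\emptyset$, the layered rule is the extreme rule of $z$ on a star. If $|A|=1$, it is the extreme rule of $z$ on a broom. In both cases the layered domain is the set of all semi-single-peaked preferences with respect to $z$. The only other case is $|A|\ge2$ and $|A'|=1$.

\begin{prop}\label{P1}
A layered rule is tops-only and admissible on its layered domain, which has $(3m-4)(m-2)!$ elements. It is efficient there if and only if $A'=\emptyset$ or $|A|=1$.
\end{prop}

\begin{proof}
Tops-onlyness, anonymity and unanimity are immediate. If the other agents' tops have join $y$, an agent can obtain $y$ and the alternatives higher than $y$. Conditions (i)--(iii) say that her favourite among these is the join of $y$ and her own top. Hence the rule is strategy-proof.

Let $\alpha=|A|$, and count in units of $(m-1)!$. Parts (i) and (ii) contribute $2+\alpha/(\alpha+1)$. Part (iii) contributes $0$ if $A'=\emptyset$, $(m-3)/(2m-2)$ if $\alpha=1$, and $1/((\alpha+1)(\alpha+2))$ if $|A'|=1$. In each case the total is $3-1/(m-1)$.

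On a star or a broom, the outcome is either some agent's top or is ranked second by two agents with different tops. So it is undominated. In the remaining case, let all agents have tops in $A$, not all equal, and rank the member of $A'$ second. The outcome $c$ is then dominated.
\end{proof}

\begin{remark}\label{R1}
Larger domains are possible without tops-onlyness. Fix $z$ and $c$, and number the other alternatives. Admit every preference with top $z$. Admit also every preference that ranks $c$ above $z$ and lists the alternatives above $c$ in increasing order. Select $z$ if it is someone's top. Otherwise select the lowest-numbered alternative that all agents rank above $c$, or $c$ if there is none.

This rule is anonymous and unanimous. If someone has top $z$, she gets her top and nobody else can affect the outcome. Otherwise, an agent can obtain only $z$, $c$ and alternatives that all the others rank above $c$, and truth-telling gives her the best of these. So the rule is admissible. Counting by the number $j$ of alternatives above $c$ gives
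\[
\frac{|\D|}{(m-1)!}=1+\sum_{j=0}^{m-2}\frac1{j!}\Big(1-\frac j{m-1}\Big).
\]
This exceeds $3-1/(m-1)$ for $m\ge4$ and tends to $1+e$ as $m\to\infty$.
\end{remark}

\begin{remark}\label{R2}
The preferences that are single-peaked on a star are the $2(m-1)!$ preferences that rank the centre $c$ first or second. On this domain, select the top of a majority if there is one, and $c$ otherwise. This rule is majoritarian and admissible. Indeed, a misreport can neither create a majority for the agent's own top nor break a majority for another alternative.
\end{remark}

\section{The Main Results}\label{MR}

\begin{theorem}\label{T1}
Let $m\ge3$ and $n\ge2$, and let $f$ be a tops-only admissible scf on $\D$. Then
\[
|\D|\le(3m-4)(m-2)!,
\]
with equality if and only if $f$ is a layered rule and $\D$ is its layered domain. In particular, the following statements are equivalent:
\begin{enumerate}
\item $f$ is efficient and $|\D|=(3m-4)(m-2)!$.
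\item $f$ is the extreme rule of the leaf $z$ on a star or a broom, and $\D$ is the set of all semi-single-peaked preferences on that tree with respect to $z$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Let $m\ge3$ and $n\ge2$. If there is an admissible scf on $\D$, then $|\D|\le1200\,(m-1)!$.
\end{theorem}

\begin{theorem}\label{T3}
Let $m\ge3$ and let $n\ge3$ be odd. If there is a majoritarian admissible scf on $\D$, then $|\D|\le2(m-1)!$. If $m\ge4$ and $\D$ is minimally rich, the following statements are equivalent:
\begin{enumerate}
\item There is a majoritarian admissible scf on $\D$, and $|\D|=2(m-1)!$.
\item $\D$ is the set of all single-peaked preferences on some star.
\end{enumerate}
\end{theorem}

The proofs combine option sets, as in \cite{barberapeleg}, with counting over cyclic orders, a device that goes back to \cite{katona}.

\subsection{Preliminaries}

Let $f$ be admissible on $\D$ and put $k=\lfloor n/2\rfloor$. Write $P^j$ for $j$ agents who report $P$. For a list $y$ of fewer than $n$ reports, let $O[y]$ be the set of outcomes that the remaining agents can obtain. Define
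\[
O(P)=O[P^{n-k}],\qquad O^+(P)=O[P^k].
\]
Then $\tau(P)\in O(P)\subseteq O^+(P)$, and the two sets coincide when $n$ is even. By (S1), for all $P,Q\in\D$,
\begin{equation}\label{dual}
f(P^{n-k},Q^k)=\max\nolimits_Q O(P)=\max\nolimits_P O^+(Q).
\end{equation}

Given a family of non-empty sets, call two members adjacent if they meet. The \emph{blocks} of the family are the unions of its connected components.

\begin{lemma}\label{rot}
Let $\cH$ be a family of non-empty subsets of $Y$, with blocks $Z_1,\dots,Z_r$. Let $F$ be a set of orderings of $Y$ that agree on the first element of each member of $\cH$. Then no two distinct orderings of $Z_i$ induced by $F$ are rotations of each other, and $|F|/|Y|!\le\prod_i1/|Z_i|$.
\end{lemma}

\begin{proof}
Consider orderings $uv$ and $vu$ of $Z_i$ with $u,v$ non-empty. Some member of $\cH$ meets both $u$ and $v$. Its first element lies in $u$ under one ordering and in $v$ under the other. This proves the first statement. The second follows because a random ordering of $Y$ induces independent orderings on disjoint sets.
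\end{proof}

When all blocks have at least two elements and $r\ge1$, the product in Lemma~\ref{rot} is at most $1/\sum_i|Z_i|$.

\begin{lemma}\label{res}
Suppose that the preferences in $\D'\subseteq\D$ all rank a non-empty set $Y$ above $X\setminus Y$, and induce distinct orderings of $Y$. Then $f$ restricts to an admissible scf with set of alternatives $Y$ on these orderings.
\end{lemma}

\begin{proof}
We only need to show that the outcomes lie in $Y$. This holds when all agents report the same member of $\D'$. Pass to any other profile of $\D'$ one agent at a time. Each new outcome is at least as good as the previous one under the new preference, so it lies in $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

By Proposition~\ref{P1}, it suffices to prove the bound and to show that equality forces a layered rule on its layered domain.

Let $T=\{t:\D^t\neq\emptyset\}$ be the set of \emph{tops}. We identify reports with their tops. Put $p_t=|\D^t|/(m-1)!\in(0,1]$ and $p(S)=\sum_{t\in S}p_t$. We shall prove that
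\begin{equation}\label{goal}
p(T)\le3-\frac1{|T|-1}\qquad\text{if }|T|\ge2.
\end{equation}
This gives the bound, since the case $|T|=1$ is trivial.

For distinct $s,t\in T$, say that $s$ \emph{beats} $t$, written $s\to t$, if $s\in O(t)$. By \eqref{dual},
\begin{equation}\label{beat}
s\to t\quad\Longrightarrow\quad\text{every $P\in\D^t$ ranks $s$ first in $O^+(s)$.}
\end{equation}
In particular $t\notin O^+(s)$, so the relation is asymmetric. We regard it as a directed graph on $T$. Define
\[
B(t)=\{s\in T:s\to t\},\quad L(t)=\{s\in T\setminus\{t\}:t\not\to s\},\quad M=\{t\in T:O(t)=\{t\}\}.
\]
Thus $B(t)\subseteq L(t)$, and members of $M$ are unbeaten. If $n$ is even, \eqref{dual} gives $|M|\le1$.

Let $\cH(t)$ be the family of sets $O[y]$, with $y\in T^k\cup T^{n-k}$, that do not contain $t$. If $t\in M$, we omit singletons from $\cH(t)$. Let $Z(t)$ be the union of $\cH(t)$, and put $I(t)=L(t)\setminus Z(t)$. By (S1) and tops-onlyness, all preferences in $\D^t$ agree on the best element of each member of $\cH(t)$.

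\begin{claim}\label{C1}
\begin{enumerate}
\item[(a)] $p_t|Z(t)|\le1$. If $t\notin M$, the preferences in $\D^t$ induce at least a fraction $p_t|Z(t)|$ of the cyclic orders of $Z(t)$.
\item[(b)] $I(t)=\emptyset$ for $t\notin M$, and $I(t)\subseteq M\setminus\{t\}$ for $t\in M$. The sets $I(t)$ are pairwise disjoint.
\item[(c)] If a directed path leads from $t$ to a member of $L(t)$, then $Z(t)\setminus L(t)\ne\emptyset$. This applies to every $t$ on a directed cycle.
\end{enumerate}
\end{claim}

\begin{proof}
(a) If $t\notin M$, then $f(y,t^{n-k})\ne t$ for some $y\in T^k$, so $t\notin O[y]$ by (S1). This set meets every $O[y']$ in $\cH(t)$, because $y$ and $y'$ together contain at most $n$ reports. So $\cH(t)$ has a single block. The preferences in $\D^t$ induce at least $p_t|Z(t)|!$ orderings of $Z(t)$. By Lemma~\ref{rot}, these give distinct cyclic orders, which proves both statements. If $t\in M$, every block has at least two elements, and Lemma~\ref{rot} gives the inequality.

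(b) For $s\in L(t)$, the set $O(s)$ contains $s$ and omits $t$. It belongs to $\cH(t)$ unless both $s$ and $t$ are in $M$. Now suppose that $s\in I(t)\cap I(t')$ with $t\neq t'$. Then $s,t,t'\in M$ and $n=2k+1$. The set $O[t'^k,s]$ contains $s$ and $t'$. Since $s\notin Z(t)$, it must also contain $t$. Hence $f(t^k,t'^k,s)=t$. By symmetry this outcome is also $t'$, a contradiction.

(c) The node that follows $t$ on the path is not in $L(t)$. So the path has an arc $s\to s'$ with $s\notin L(t)$ and $s'\in L(t)$. Then $\{s,s'\}\subseteq O(s')\in\cH(t)$, and $s\in Z(t)$. On a cycle, the predecessor of $t$ lies in $L(t)$.
\end{proof}

Define the \emph{deficit} of $t$ by $d_t=3-p_t|L(t)|-p(B(t))$. For distinct tops $s$ and $t$, exactly one of $s\in B(t)$ and $t\in L(s)$ holds. Therefore
\begin{equation}\label{sum}
\sum_{t\in T}d_t=3|T|-(|T|-1)\,p(T),
\end{equation}
and \eqref{goal} says that the deficits add up to at least $4$. The main step is the following local inequality.

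\begin{claim}\label{C2}
$p_t|Z(t)|+p(B(t))\le3$ for every $t\in T$.
\end{claim}

Before proving it, we record two consequences for any rule that satisfies it. Write $x^+=\max\{x,0\}$. If $I(t)=\emptyset$, then Claims~\ref{C1}(a) and~\ref{C2} give
\begin{equation}\label{def}
d_t\ge p_t\,|Z(t)\setminus L(t)|+\big(2-p(B(t))\big)^+.
\end{equation}
Next, suppose that $z$ is unbeaten, that $I(z)=\emptyset$, and that every top can be reached from $z$ by a directed path. Then
\begin{equation}\label{root}
d_z\ge2+p_z.
\end{equation}
Indeed, $d_z=3$ if $L(z)=\emptyset$. Otherwise we apply \eqref{def} and Claim~\ref{C1}(c).

\begin{proof}[Proof of Claim~\ref{C2}]
We use induction on $|T|$, simultaneously for all $n$ and all rules. Fix a top $t^*$ and let $T'=B(t^*)$. If $|T'|\le2$, the inequality follows from Claim~\ref{C1}(a). Assume that $|T'|\ge3$.

\medskip
\noindent\textbf{Step 1: a two-agent rule.} On the preferences with tops in $T'$, define
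\[
g(s,s')=f\big(s^k,s'^k,(t^*)^{n-2k}\big).
\]
This rule is tops-only and anonymous, and it is strategy-proof by (S1). It is unanimous by (S2), since $f(s^k,(t^*)^{n-k})=s$ for $s\in T'$. Its option sets $O_g(s)=\{g(s,s'):s'\in T'\}$ satisfy $O_g(s)\subseteq O^+(s)\subseteq Z(t^*)$. Let $U$ be their union. Call an ordering of $U$ \emph{good} if it ranks each $s\in T'$ first in $O_g(s)$. Let $\rho$ be the fraction of cyclic orders of $U$ that have a good rotation. By \eqref{beat}, every preference in $\D^{t^*}$ induces a good ordering. Claim~\ref{C1}(a) therefore gives $p_{t^*}|Z(t^*)|\le\rho$, and it suffices to show that $p(T')+\rho\le3$.

In Steps 2 and 3, the symbols $O,\to,B,L,Z$ and $d$ refer to $g$. Since $g$ has two agents and fewer tops than $f$, we may apply \eqref{def} to all of its tops, and we may use \eqref{root}. Its graph is acyclic, because a good ordering ranks each top above those that beat it. Call $t\in T'$ \emph{deep} if there is a path $s'\to s\to t$. Let $\ell$ be the number of deep tops and $j=|T'|-\ell$ the number of the others. The first two tops in a topological order are not deep, so $j\ge2$.

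\medskip
\noindent\textbf{Step 2: $p(T')\le3-1/(\ell+1)$.} Let $T_0$ be the set of unbeaten tops. We first show that $p(T_0)\le1$. This is clear if $|T_0|=1$. For distinct $s,t\in T_0$, the outcome $g(s,t)\in O(s)\cap O(t)$ is not in $T'$, since it would otherwise beat $s$ or $t$. So $Z(t)$ contains this outcome as well as $T_0\setminus\{t\}$, and $p_t\le1/|T_0|$.

A top that is not deep is beaten only by members of $T_0$. By \eqref{def}, its deficit is at least $2-p(T_0)\ge1$. Unbeaten tops have deficit at least $2$, and all deficits are non-negative. If $|T_0|\ge2$, the deficits thus add up to at least $j+2$. If $T_0=\{z\}$, then by \eqref{root} they add up to at least $2+p_z+(j-1)(2-p_z)\ge j+2$. Now \eqref{sum} gives
\[
p(T')\le3-\frac{j-1}{j-1+\ell}\le3-\frac1{\ell+1}.
\]

\noindent\textbf{Step 3: $\rho\le1/(\ell+1)$.} Deep tops beat only deep tops. List them as $t_1,\dots,t_\ell$ so that each precedes those that it beats. For $0\le i\le\ell$, let $S_i$ consist of $t_1,\dots,t_i$ and the tops that are not deep. Put $U_i=\bigcup_{s\in S_i}O(s)$. Let $F_i$ be the set of orderings of $U_i$ that rank each $s\in S_i$ first in $O(s)$, and let $\rho_i$ be the fraction of cyclic orders of $U_i$ with a rotation in $F_i$. The sets $O(s)$ meet pairwise, so $\rho_i=|F_i|/(|U_i|-1)!$ by Lemma~\ref{rot}. Since $\rho_0\le1$ and $\rho_\ell=\rho$, it suffices to show that
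\begin{equation}\label{step}
\rho_i\le\frac i{i+1}\,\rho_{i-1}.
\end{equation}

Note that $t_i\notin U_{i-1}$. Choose a path $s'\to s\to t_i$ and put $V=\{s,t_1,\dots,t_{i-1}\}\subseteq S_{i-1}$. Write $v=|V|\le i$ and $u=|U_{i-1}|$. Every member of $V$ is beaten, which has two consequences. First, no ordering in $F_{i-1}$ ends with a member of $V$. Second, if $r\in S_{i-1}$ and $O(r)\setminus\{r\}$ meets $V$, then $r$ is deep, so $r\in V$. Hence an ordering stays in $F_{i-1}$ when members of $V$ move up past non-members, with the relative orders within $V$ and within its complement unchanged.

Take a random ordering in $F_{i-1}$ and set aside its last element. The members of $V$ cut the other $u-1-v$ elements into gaps of sizes $\gamma_0,\dots,\gamma_v$, from top to bottom. If $\gamma_h>\gamma_v$, exchanging these two sizes while keeping both relative orders only moves members of $V$ up. This maps the orderings with $\gamma_h>\gamma_v$ injectively into $F_{i-1}$ and changes $\gamma_h-\gamma_v$ into its negative. Thus $\E\gamma_h\le\E\gamma_v$ for every $h$, and $\E\gamma_v\ge(u-1-v)/(v+1)$. The expected position of $s$ is therefore at most
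\[
u-1-\E\gamma_v\le\frac{uv}{v+1}\le\frac{ui}{i+1}.
\]
So at most $|F_{i-1}|\,ui/(i+1)$ orderings of $U_{i-1}\cup\{t_i\}$ arise by inserting $t_i$ above $s$ in a member of $F_{i-1}$. Every member of $F_i$ induces such an ordering. Since $U_{i-1}\cup\{t_i\}$ has $u!$ cyclic orders, \eqref{step} follows.
\end{proof}

Next we treat directed cycles.

\begin{claim}\label{C3}
Let $C\subseteq T$ induce a strongly connected graph with $|C|\ge2$. Suppose that $p(B(t)\setminus C)\le q$ for all $t\in C$. Then $\sum_{t\in C}d_t>2-q$. If $q=0$, then $\sum_{t\in C}d_t>4$.
\end{claim}

\begin{proof}
By asymmetry $|C|\ge3$, and $C$ is disjoint from $M$. Put $\sigma=p(C)$ and $\beta_t=p(B(t)\cap C)\le\sigma-p_t$. By \eqref{def} and Claim~\ref{C1}(c),
\[
\sum_{t\in C}d_t\ge\sigma+\sum_{t\in C}(2-q-\beta_t)^+.
\]
Keeping one term of the last sum proves the first statement. Let $q=0$. We may assume that $\sigma\le4$, and we show that the last sum exceeds $4-\sigma$. If $\sigma<2$, it is at least $|C|(2-\sigma)+\sigma>4-\sigma$. If $\sigma\ge2$, we use $\sum_{t\in C}p_t\beta_t<\sigma^2/2$, which holds by asymmetry. The sum is then at least
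\[
\sum_{t\in C}p_t(2-\beta_t)>\frac\sigma2(4-\sigma)\ge4-\sigma.\qedhere
\]
\end{proof}

We can now prove \eqref{goal}. It is trivial for $|T|=2$, so let $|T|\ge3$. A \emph{source component} of a directed graph is a strong component that no arc enters.

\medskip
\noindent\textbf{Case 1: $|M|\le1$.} All sets $I(t)$ are empty, so \eqref{def} holds for every top and all deficits are non-negative. If a source component has more than one element, the total deficit exceeds $4$ by Claim~\ref{C3}. If there are two unbeaten tops, it is at least $4$ by \eqref{def}. Otherwise there is a single unbeaten top $z$, from which all tops can be reached, and $d_z\ge2+p_z$. A source component of $T\setminus\{z\}$ contributes at least $2-p_z$, by \eqref{def} or Claim~\ref{C3}. The total is again at least $4$.

\medskip
\noindent\textbf{Case 2: $|M|\ge2$.} We show that the total deficit exceeds $4$. Tops outside $M$ have non-negative deficits. For $t\in M$, put $i_t=|I(t)|$. By Claim~\ref{C1}(b), $i_t\le|M|-1$ and $\sum_{t\in M}i_t\le|M|$. If $Z(t)=\emptyset$, then $d_t\ge3-i_t$. Otherwise $|Z(t)|\ge2$, so $p_t\le1/2$ and $d_t\ge2-i_t/2$.

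Suppose that $|M|\ge4$. In both situations $d_t\ge2-i_t$, with strict inequality if $i_t>0$. Hence $\sum_{t\in M}d_t>|M|\ge4$.

Suppose that $|M|=3$. Then $i_t\le2$, so $d_t\ge2-i_t/2$ in both situations. Hence $\sum_{t\in M}d_t\ge9/2$.

Suppose that $M=\{s,s'\}$ with $p_s\ge p_{s'}$. Then $d_s,d_{s'}\ge3/2$, and $d_s\ge2$ if $p_s>1/2$. We have $s'\in O^+(s)$ and $s\in O^+(s')$, so by \eqref{beat} no top is beaten by both. A source component of $T\setminus M$ therefore contributes at least $2-p_s$. Whether or not $p_s>1/2$, the total is at least $9/2$.

\medskip
This proves \eqref{goal}. From now on, assume that $|\D|=(3m-4)(m-2)!$.

\begin{claim}\label{C4}
$\D$ is a layered domain.
\end{claim}

\begin{proof}
By \eqref{goal} and \eqref{sum}, $T=X$ and the total deficit is exactly $4$. So we are in Case~1. Since $T=X$, every unbeaten top lies in $M$. Hence there is exactly one unbeaten top $z$. By the strict inequalities in Claim~\ref{C3}, the source component of $T\setminus\{z\}$ used in Case~1 is a singleton $\{c\}$. Moreover $d_z=2+p_z$, $d_c=2-p_z$, and $d_t=0$ for all $t$ in $X'=X\setminus\{z,c\}$.

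For $t\in X'$, \eqref{def} gives $Z(t)=L(t)$ and $p(B(t))\ge2$. By Claim~\ref{C1}(c), no such $t$ lies on a directed cycle. So some $t\in X'$ has $B(t)\subseteq\{z,c\}$, which forces $p_z=p_c=1$. Then $d_z=3$ gives $L(z)=\emptyset$, and $d_c=1$ gives $L(c)=\{z\}$. Thus $z$ beats $c$, and both beat all of $X'$.

Fix $t\in X'$. Put $B'(t)=B(t)\cap X'$ and $b=|B'(t)|$. Applying \eqref{goal} to the preferences with tops in $B(t)$, we obtain
\[
p_t|L(t)|=3-p(B(t))\ge\frac1{b+1}.
\]
By \eqref{beat}, every $P\in\D^t$ ranks all of $B'(t)$ above $c$, and $c$ above $z$. So in the cyclic order that $P$ induces on $L(t)$, starting from $c$ one meets $z$ before any member of $B'(t)$. Exactly a fraction $1/(b+1)$ of the cyclic orders of $L(t)$ have this property. By Claim~\ref{C1}(a), \emph{every cyclic order with this property is induced by some $P\in\D^t$}. We draw two conclusions.

\begin{enumerate}
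\item[(a)] \emph{No member of $B'(t)$ beats another.} If $s'\to s$ within $B'(t)$, then every $P\in\D^t$ has $s\,P\,s'\,P\,c$. The cyclic pattern $(s',s,c,z)$ would never be induced.

\item[(b)] \emph{Let $r\in L(t)\setminus B(t)$, and let $x$ be the best element of $O(r)$ for the preferences in $\D^t$. Then either $b=0$ and $x=c$, or $B'(t)=\{x\}$.} Since $c\in O(r)$, either $x=c$ or $x$ is always ranked above $c$. If $x\notin B(t)$, the cyclic pattern $(c,x,z)$ would never be induced. So $x\in B'(t)\cup\{c\}$, and $x$ is always ranked above $r$. Suppose that there is $s\in B'(t)\setminus\{x\}$. Consider the cyclic pattern $(s,r,x,c,z)$, read as $(s,r,c,z)$ if $x=c$. Its only rotation with $s$ above $c$ above $z$ starts at $s$, and it ranks $r$ above $x$. So this pattern would never be induced, a contradiction.
\end{enumerate}

Let $A=\{t\in X':B'(t)=\emptyset\}$, which is non-empty, and let $A'=X'\setminus A$. For $t\in A$ we have $A\setminus\{t\}\subseteq L(t)\setminus B(t)$. So by (b), the preferences in $\D^t$ satisfy condition (ii) of a layered domain.

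Let $t\in A'$ and $s\in B'(t)$. We show that $s\in A$. Suppose that $s'\in B'(s)$. Then $s'\in O(s)\subseteq Z(t)=L(t)$, and $s'\notin B(t)$ by (a). Applying (b) with $r=s'$ gives $s\in O(s')$, contrary to asymmetry. It follows that members of $A'$ beat nobody, so $L(t)=X\setminus\{t\}$ for all $t\in A'$.

If $B(t)=L(t)$ for all $t\in A'$, then $|A'|\le1$, and condition (iii) holds by \eqref{beat}. Otherwise, choose $t\in A'$ with $B(t)\ne L(t)$. By (b), $B'(t)=\{a\}$ for some $a$ that beats every other member of $X'$. Thus $A=\{a\}$, and (b) gives condition (iii) for every top in $A'$. In both cases $\D$ is contained in a layered domain. The two sets have the same size, so they are equal.
\end{proof}

\begin{claim}\label{C5}
$f$ is the layered rule.
\end{claim}

\begin{proof}
Call the set $O[y]$, for $y\in X^{n-1}$, the \emph{menu} of the remaining agent. Preferences with top $z$ or $c$ are unrestricted and $f$ is tops-only. So every menu is a singleton or contains both $z$ and $c$. Every agent whose top is not $z$ prefers $c$ to $z$. Consequently, when the outcome is $z$, no agent with another top can change it. When the outcome is not $z$, no agent with top $z$ can change it.

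Let $j$ be the smallest number of reports of $z$ at a profile with outcome $z$. By the first consequence and anonymity, the outcome is $z$ exactly when there are at least $j$ such reports. Unanimity gives $j\ge1$. Suppose that $j\ge2$, and take $a\in A$. By the second consequence,
\[
f(z^{j-1},a^{n-j+1})=f(a^n)=a.
\]
So the menu $O[z^{j-1},a^{n-j}]$ contains $a$ and $z$, hence also $c$. Therefore
\[
f(z^{j-1},c,a^{n-j})=c.
\]
Change one report of $z$ to $c$ in the first profile, and one report of $z$ to $a$ in the second. Neither outcome changes, but the two profiles now agree up to a permutation. This is a contradiction, so $j=1$.

Consider a profile at which nobody reports $z$. Each agent's menu contains $z$ and the actual outcome, so it contains $c$. By tops-onlyness, for each reported top $t$ the outcome is at least as good as $c$ under every preference in $\D^t$. It therefore lies in $\{t,c\}$ if $t\in A\cup\{c\}$, and in $\{t,c\}\cup A$ if $t\in A'$.

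If the join of the tops is $c$, this forces the outcome $c$. If the join lies in $A'$, unanimity applies. If the join is $a\in A$, the outcome is $a$ or $c$. Suppose that it is $c$, and switch the agents to $a$ one at a time. The join remains $a$ and every agent prefers $a$ to $c$, so the outcome remains $c$. This contradicts unanimity.
\end{proof}

This completes the proof of Theorem~\ref{T1}.\qed

\subsection{Proof of Theorem~\ref{T2}}

The ratio $|\D|/(m-1)!$ is the expected number of rotations of a random cyclic order that lie in $\D$. We bound it by a second-moment argument, which reduces the problem to a lemma about words. For a word $v$ and a set $S$, let $\first_vS$ be the first letter of $v$ that lies in $S$, or the symbol $*$ if there is none.

\begin{defn}
A set $\cL$ of non-empty words over an alphabet $Y$ is \emph{consistent} if each $v\in\cL$ can be given sets $S(v)\subseteq S^+(v)\subseteq v$, with the first letter of $v$ in $S(v)$, such that
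\begin{equation}\label{cons}
\first_{v'}S(v)=\first_vS^+(v')\qquad\text{for all }v,v'\in\cL.
\end{equation}
\end{defn}

Subsets of a consistent set are consistent. For any word $u$, so is the set $\cL/u$ of non-empty words $v$ with $vu\in\cL$, equipped with $S(vu)\cap v$ and $S^+(vu)\cap v$. To see this, consider the common value in \eqref{cons} for $vu$ and $v'u$. If it is $*$ or lies in $u$, both sides for $v$ and $v'$ equal $*$. Otherwise it lies in $v\cap v'$, and both sides are unchanged.

\begin{lemma}\label{window}
Let $\cL$ be consistent over $Y$, and let $h\ge0$ be an integer with $2h\le|Y|$ and $5h\le|Y|+4$. The expected number of suffixes of length at most $h$ of a random ordering of $Y$ that lie in $\cL$ is at most $17$.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. Build two disjoint random words $R$ and $R'$ of length $h$ from right to left, adding one unused letter to each at every stage. Let $R_i$ and $R_i'$ be the words after stage $i$. Say that $R$ \emph{succeeds} at stage $i$ if $R_i\in\cL$. Say that $R'$ is \emph{hit} at stage $i$ if its new letter $x$ satisfies $xR_{i-1}\in\cL$. Define successes of $R'$ and hits of $R$ symmetrically. We must show that the expected total number of successes is at most $34$.

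\medskip
\noindent\textbf{Step 1.} \emph{The probability that $R'$ succeeds at or after its fourth hit is at most $1/4$.}

Condition on $R$. Let $\Lambda$ be the set of letters $x\notin R$ such that $xR_i\in\cL$ for some $i<h$. Every hit of $R'$ adds a letter of $\Lambda$. If $v\in\cL$ is disjoint from $R$, then
\begin{equation}\label{live}
v\cap\Lambda\subseteq S(v).
\end{equation}
Indeed, let $x\in v\cap\Lambda$ and $v'=xR_i\in\cL$. Then $v\cap v'=\{x\}$, so the right side of \eqref{cons} is $x$. Hence $x\in S(v)$.

Let $u$ be the shortest suffix of $R'$ that contains four letters of $\Lambda$, if there is one. Its first letter is in $\Lambda$. Permuting these four letters cyclically among their positions divides the possible values of $u$ into classes $\{u_1,\dots,u_4\}$. The words in a class are equally likely, have the same letters, and have different first letters.

Fix a class. Draw four disjoint random words $w_1,\dots,w_4$ of length $h-|u_1|$ from $Y\setminus(R\cup u_1)$. This is possible because
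\[
h+|u_1|+4(h-|u_1|)\le5h-12\le|Y|.
\]
The word $w_ju_j$ has the distribution of $R'$ given $R$ and $u=u_j$. At most one of these four words has a suffix in $\cL$ of length at least $|u_1|$. For suppose that $v$ and $v'$ are such suffixes, ending in $u_j$ and $u_{j'}$ with $j\ne j'$. Their common letters are exactly those of $u_1$. By \eqref{live}, the left side of \eqref{cons} is the first letter of $u_{j'}$ and the right side is the first letter of $u_j$. This is a contradiction. Averaging over the classes and over $R$ completes Step~1. By symmetry, the same bound holds for $R$.

\medskip
\noindent\textbf{Step 2.} Let $\theta$ be the first stage at which one of the words has been hit four times, or $\theta=h$ if there is no such stage. Given the earlier stages, the two new letters are exchangeable. So a success of one word has the same conditional probability as a hit of the other. Whether $\theta\ge i$ is determined before stage $i$. Hence the expected number of successes up to stage $\theta$ equals the expected number of hits up to that stage, which is at most $8$.

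Given the history up to any stage $i\ge1$, each word has at most $17$ further successes in expectation. For $R$, this is the induction hypothesis for $\cL/R_i$ restricted to the $|Y|-2i$ unused letters, with $h-i$ in place of $h$. Both numerical conditions are preserved. The same argument applies to $R'$.

If $\theta<h$, mark a word that has four hits at stage $\theta$, choosing $R$ if both do. The unmarked word contributes at most $17$ further successes in expectation. By Step~1, the probability that a marked word exists and succeeds again is at most $1/4+1/4$. After its first such success, it contributes at most $17$ more in expectation. The expected total is therefore at most $8+17+\frac12(1+17)=34$.
\end{proof}

We now prove the theorem by induction on $m$. The inequality is trivial for $m\le2$. Let $f$ be admissible on $\D$.

For $P\in\D$, let $w(P)$ be the shortest prefix of $P$ that contains $O^+(P)$. By (S1), the elements of $O^+(P)$ are the alternatives $\max_PO[y]$ with $y\in\D^{n-k}$, and those of $O(P)$ are the alternatives $\max_PO[y]$ with $y\in\D^k$. All of them lie in $w(P)$. So any $Q\in\D$ that begins with $w(P)$ has $O(Q)=O(P)$, $O^+(Q)=O^+(P)$ and $w(Q)=w(P)$.

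Let $\overline\D\supseteq\D$ be the set of all orderings of $X$ that begin with some $w(P)$. By the previous paragraph this prefix is unique, and $w$, $O$ and $O^+$ extend unambiguously to $\overline\D$. The common value in \eqref{dual} lies in $w(P)\cap w(Q)$. Hence
\begin{equation}\label{dual2}
\max\nolimits_QO(P)=\max\nolimits_PO^+(Q)\qquad\text{for all }P,Q\in\overline\D,
\end{equation}
and this value depends only on $w(P)$ and $w(Q)$. Call an ordered pair $(P,Q)$ in $\overline\D$ \emph{separated} if $Q$ is a rotation of $P$ and $\tau(Q)\notin w(P)$.

\begin{claim}\label{C6}
Among any three distinct rotations of one cyclic order that lie in $\overline\D$, some ordered pair is separated.
\end{claim}

\begin{proof}
Write the rotations as $\overline P_i=u_iu_{i+1}u_{i+2}$, with indices modulo $3$, and let $a_i$ be the first letter of $u_i$. Suppose that no pair is separated. Choose $P_i\in\D$ with $w(P_i)=w(\overline P_i)$. Then $P_i$ begins with $u_iu_{i+1}a_{i+2}$.

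Let $i\ne j$, and write $\overline P_i=uv$ and $\overline P_j=vu$. Since $a_i\in w(P_j)$, the last letter of $w(P_j)$ lies in $u$. This letter belongs to $O^+(P_j)$, so $\max_{\overline P_i}O^+(P_j)\in u$. By \eqref{dual2}, this alternative equals $\max_{\overline P_j}O(P_i)$. Since $a_i\in O(P_i)$, it must be $a_i$. By \eqref{dual} and (S2),
\begin{equation}\label{tie}
f(P_i^r,P_j^{n-r})=a_i\qquad\text{whenever }i\neq j\text{ and }r\ge n-k.
\end{equation}
For even $n$, this contradicts anonymity.

For odd $n$, let $x=f(P_1^k,P_2^k,P_3)$ and choose $i$ with $x\in u_i$. Any two of the three groups together have at least $n-k$ members. By (S2), switching the agents with $P_{i+2}$ to $P_i$ preserves $x$. So $x=a_i$ by \eqref{tie}. Switching instead the agents with $P_{i+1}$ to $P_{i+2}$ then also preserves $x$. So $x=a_{i+2}$, a contradiction.
\end{proof}

\begin{claim}\label{C7}
Fix $w=w(P_0)$ with $P_0\in\D$. Let $R$ be a random ordering of $Y=X\setminus w$, and let $P=wR$. The expected number of $Q$ such that $(P,Q)$ is separated is at most $292$.
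\end{claim}

\begin{proof}
We may assume that $Y\ne\emptyset$. Let $c$ be the first letter of $w$. Let $\cL$ be the set of non-empty words $v$ over $Y$ for which some $Q_v\in\D$ begins with $vc$ and has $c\in O(Q_v)$. Fix one such $Q_v$ for each $v$.

If $(P,Q)$ is separated, then $Q$ begins with $vw$ for a non-empty suffix $v$ of $R$. Since $O^+(P)\subseteq w$, we have $\max_QO^+(P)=c$. By \eqref{dual2}, $c\in O(Q)$. So $w(Q)$ begins with $vc$, and $v\in\cL$. It thus suffices to count the suffixes of $R$ in $\cL$.

The set $\cL$ is consistent, with $S(v)=O(Q_v)\cap v$ and $S^+(v)=O^+(Q_v)\cap v$. Indeed, all these option sets contain $c$, so the common value in \eqref{dual} for $(Q_v,Q_{v'})$ is either $c$ or a letter of $v\cap v'$. In the first case both sides of \eqref{cons} are $*$. In the second, both equal that letter.

Reveal $R$ from right to left in $13$ rounds. If $y$ letters are still hidden at the start of a round, reveal $\lceil y/5\rceil$ of them. Let $u$ be the suffix revealed before the round. Lemma~\ref{window}, applied to $\cL/u$, shows that the round uncovers at most $17$ suffixes in $\cL$ in expectation. (The lemma applies if $y\ge2$, and the bound is trivial otherwise.) At the end, $r\le(4/5)^{13}|Y|<|Y|/18$ letters remain hidden.

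It remains to consider the $r$ suffixes of lengths $\ell>|Y|-r$. Fix $\ell$, and condition only on the set $Y'$ of letters of the suffix of length $\ell$. Apply Lemma~\ref{res} to the preferences $Q_v$, where $v\in\cL$ is an ordering of $Y'$. Since $\ell<m$, the induction hypothesis shows that there are at most $1200(\ell-1)!$ such words. So this suffix lies in $\cL$ with probability at most $1200/\ell$. The expected total is at most
\[
13\cdot17+\frac{1200\,r}{|Y|-r}\le221+\frac{1200}{17}<292.\qedhere
\]
\end{proof}

Take a random cyclic order of $X$. Let $K$ be the number of its rotations in $\overline\D$, and $J$ the number of separated pairs among them. Then $\E K=|\overline\D|/(m-1)!$. Summing Claim~\ref{C7} over the possible prefixes shows that there are at most $292\,|\overline\D|$ separated pairs in all. Hence $\E J\le292\,\E K$.

Join two of the $K$ rotations if they are separated in neither order. By Claim~\ref{C6}, this graph has no triangle. A triangle-free graph on $K$ nodes has at most $K^2/4$ edges \citep{mantel}. So $J\ge K^2/4-K/2$, and
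\[
\frac{(\E K)^2}4-\frac{\E K}2\le\E J\le292\,\E K.
\]
Thus $|\D|/(m-1)!\le\E K\le1170$, which completes the induction.\qed

\subsection{Proof of Theorem~\ref{T3}}

Let $n=2k+1$, and let $f$ be majoritarian and admissible on $\D$. Every set $O^+(P)$ contains all tops, so no pair is separated. By Claim~\ref{C6}, each cyclic order has at most two rotations in $\D$. Hence $|\D|\le2(m-1)!$.

\medskip
$(2\Rightarrow1)$ This is Remark~\ref{R2}.

\medskip
$(1\Rightarrow2)$ Each cyclic order now has exactly two rotations $P=uv$ and $Q=vu$ in $\D$. Let $a$ and $b$ be their tops. We say that the cyclic order \emph{produces} the edge $\{a,b\}$. Let $G$ be the graph on $X$ formed by these edges.

Let $P'\in\D$ have its top in $u$, and put $x=f(P^k,Q^k,P')$. The agents with $P$ can obtain $\tau(P')$, so $x\in u$ by (S1). By (S2), switching the agents with $Q$ to $P$ preserves $x$, so $x=a$. The last agent can obtain $b$ by reporting $Q$. Hence $a\,P'\,b$. Together with the symmetric argument, this gives
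\begin{equation}\label{cut}
a\;P'\;b\iff\tau(P')\in u\qquad\text{for all }P'\in\D.
\end{equation}
By minimal richness, the edge therefore determines the sets of letters of $u$ and $v$. So it is produced by at most $(|u|-1)!\,(|v|-1)!\le(m-2)!$ cyclic orders, and $G$ has at least $m-1$ edges. Minimal richness also shows that $G$ has no isolated node.

Suppose that $G$ is not a star. Then at most $m-2$ nodes have degree one, since the degrees add up to at least $2(m-1)$. For $t\in X$, let $j_t$ be the number of its neighbours of degree one. The edges that avoid $t$ cover exactly $m-1-j_t\ge2$ nodes. By \eqref{cut}, all preferences in $\D^t$ agree on each of these edges. Lemma~\ref{rot} gives
\[
\frac{|\D^t|}{(m-1)!}\le\frac1{m-1-j_t}\le\frac{1+j_t/2}{m-1}.
\]
Since $\sum_tj_t\le m-2$, we obtain $|\D|/(m-1)!\le(3m-2)/(2m-2)<2$, a contradiction.

So $G$ is a star, with centre $c$ say. Each of its $m-1$ edges $\{a,c\}$ must be produced by exactly $(m-2)!$ cyclic orders, which requires $|u|=1$ or $|v|=1$. These cyclic orders are then either all those in which $a$ immediately precedes $c$, or all those in which $a$ immediately follows $c$. Edges of both kinds cannot occur, because some cyclic order would then produce two edges.

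If all edges are of the second kind, $\D$ contains every preference that ranks $c$ last. Lemma~\ref{res} and the bound already proved then give $(m-1)!\le2(m-2)!$, which is false for $m\ge4$. So all edges are of the first kind. Thus $\D$ consists of the preferences that rank $c$ first or second.\qed

\bigskip
Two remarks on the scope of the theorems follow.

\begin{remark}
For $m\ge4$, Theorem~\ref{T3} fails without minimal richness. Fix two alternatives and admit every preference whose top is one of them. This domain also has $2(m-1)!$ elements, and majority voting between the two alternatives is admissible on it. In Theorem~\ref{T1}, by contrast, minimal richness is a consequence of maximum size.
\end{remark}

\begin{remark}
Theorems~\ref{T1} and~\ref{T3} are exact, whereas Theorem~\ref{T2} gives only the correct order of magnitude and is informative only for $m>1200$. By Remark~\ref{R1}, its constant cannot be reduced below $1+e$. We have not determined the best constant, and we do not know whether the domain of Remark~\ref{R1} is the largest one with an admissible rule.
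\end{remark}

\end{document}
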